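# Central Limit Theory for Multivalued Mappings of Sample Means

Claude

*Autonomous unpublished manuscript*

## Foreword

King's central limit theorem for a multifunction with values in a finite-dimensional space requires the difference quotients to converge along all nearby directions. This paper shows that it is enough to test them near most points of fine lattices, in any finite set of coordinates where the data are means of an i.i.d. sample with finite nonsingular covariance. For a parameter in $\mathbb R^d$ the new condition is also necessary, if the limit law is to hold for all such samples under local shifts and polynomially small rounding errors.

As an application, for $d\ge2$ the limit law holds for all such samples whenever the multifunction is differentiable along almost every ray and Hölder continuous with exponent $(d-1)/(2d-1)$. No smaller exponent suffices, even for Gâteaux differentiable real functions.

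## 1. Introduction

In [1, Theorem 2.2], King extended the delta method to a closed-valued measurable multifunction $F:Z\rightrightarrows X$ from a separable Fréchet space to a finite-dimensional normed space. Suppose that $\tau_\nu\downarrow0$ and

$$\tau_\nu^{-1}[\mathbf z_\nu-\bar z]\xrightarrow[\mathcal D]{}\mathfrak z .\tag{1.1}$$

If $F$ is semi-differentiable at $\bar z$ relative to $\bar x\in F(\bar z)$ in almost every direction for the law of $\mathfrak z$, with derivative $D$, then

$$\tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\xrightarrow[\mathcal D]{}D(\mathfrak z)\tag{1.2}$$

as random closed sets. The corresponding hypothesis for functions is Hadamard directional differentiability. It underlies the delta theorems of Shapiro [4], Dümbgen [5] and Fang and Santos [6], and Dentcheva's results on selections [7]. Topsøe [8] found the exact condition under which a sequence of mappings preserves weak convergence to a given limit. All these results apply to every sequence satisfying (1.1).

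The first sequences to which one applies (1.2), however, are sample means, and we ask what these require of $F$. Local limit theorems give an answer when the observations have a density or lie on a lattice. The difficulty lies with singular continuous laws, whose sums can have complicated structure at very small scales.

The answer is a condition that we call *lattice semi-differentiability*. Our main theorem derives (1.2) from it and contains King's theorem as a special case. For $Z=\mathbb R^d$ we prove a converse, allowing local shifts and polynomially small rounding errors. In that setting, (1.2) holds for all laws with finite nonsingular covariance as soon as it holds for linear images of fair coin tosses. To our knowledge these results are new even for real functions. Two examples show what is gained.

**Example 1.1.** Put $g(z)=\max\{0,|z|-\operatorname{dist}(1/z,\mathbb Z)\}$ and $g(0)=0$, and consider the feasible set

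$$F(z)=\{x\in\mathbb R\mid |x-z|\le g(z)\}.$$

At the origin $F$ is semi-differentiable in no nonzero direction. Nevertheless $\sqrt\nu F(\mathbf z_\nu)$ converges in distribution to a Gaussian singleton for the sample means of every centred law with finite positive variance. This is verified in Example 2.5.

**Example 1.2.** Suppose a continuous objective is minimized over a fixed nonempty closed convex set. Assume it is uniformly strongly convex in the decision and uniformly Lipschitz in a parameter $z\in\mathbb R^d$. The minimizer is then Hölder continuous in $z$ with exponent $1/2$. For Lipschitz mappings, derivatives along rays are automatically Hadamard derivatives, but for Hölder mappings they need not be. Theorem 5.4 shows that they still give the limit law for sample means with finite nonsingular covariance, down to the exponent $(d-1)/(2d-1)<1/2$.

Several tools are borrowed. Bounding translation distances by entropy increments is the quantitative form of Avez's argument, as used by Benjamini, Duminil-Copin, Kozma and Yadin [9]. We combine it with Mineka's coupling [10]. Reductions from random sums to lattice point counts occur in inverse Littlewood–Offord theory; see Tao and Vu [11] and Grebennikov and Kwan [12]. Section 5 uses Khinchine's flatness theorem [13], and its critical scale is the one at which Marklof and Strömbergsson [14] study directions in affine lattices.

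We assume familiarity with random closed sets [2] and weak convergence [15]. The space $\mathcal F$ of closed subsets of $X$, including $\emptyset$, is compact and metrizable under Kuratowski convergence, and we fix a metric $\rho$ for it. Closed-valued measurable multifunctions are identified with Borel maps into $\mathcal F$. Open Euclidean balls are written $B(y,r)$, and $C$ denotes a constant that may change from line to line.

Section 2 contains the main theorem, and Section 3 proves the fact about sums on which it rests. The converse is in Section 4, and Hölder mappings are treated in Section 5.

## 2. Central Limit Theorem under Lattice Semi-Differentiability

Let $Z$, $X$, $F$, $\bar z$ and $\bar x$ be as above, and put

$$D_t(z)=t^{-1}[F(\bar z+tz)-\bar x],\qquad t>0 .$$

Semi-differentiability in the direction $z$, a notion due to Rockafellar [3], means that

$$D_t(z')\to D(z)\quad\text{as } t\downarrow0,\ z'\to z.\tag{2.1}$$

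Fix $K>0$ and a continuous linear map $\pi:Z\to\mathbb R^d$, which selects the coordinates that are sample means. When $d\ge1$ we take $\tau_\nu=\nu^{-1/2}$. We usually write $\tau$ for $\tau_\nu$.

**Definition 2.1.** Random vectors $\mathbf y_\nu$ in $\mathbb R^d$ are *normalized means of precision $K$* if

$$\mathbf y_\nu=h_\nu+\tau(\mathbf s_1+\dots+\mathbf s_\nu)+\mathbf e_\nu ,$$

where the $\mathbf s_k$ are i.i.d. and centred with finite nonsingular covariance, $\{h_\nu\}$ is a convergent deterministic sequence, and $\{\nu^K\mathbf e_\nu\}$ is bounded in probability. The errors $\mathbf e_\nu$ may depend on the sample in any way. The means are *exact* if $\mathbf e_\nu=0$.

Given arbitrary sets $E_\nu\subset\mathbb R^d$ and an invertible $d\times d$ matrix $A$, define

$$\theta(y,r,A)=\limsup_{\nu\to\infty}\Big(\frac\tau r\Big)^d\sup_{b\in\mathbb R^d}\#\big\{\lambda\in(b+\tau A\mathbb Z^d)\cap B(y,r)\ \big|\ \operatorname{dist}(\lambda,E_\nu)<\nu^{-K}\big\}.\tag{2.2}$$

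We call $\{E_\nu\}$ *$K$-thin at $y$* if $\theta(y,r,A)\to0$ as $r\downarrow0$ for every $A$. No uniformity in $A$ is required.

Thinness is unchanged if the tolerance $\nu^{-K}$ is multiplied by a constant $c>1$. Indeed, $B(0,c)$ is covered by finitely many unit balls. The count with tolerance $c\nu^{-K}$ is therefore at most a sum of boundedly many counts with tolerance $\nu^{-K}$, radius $2r$ and shifted $b$.

**Definition 2.2.** The multifunction $F$ is *lattice semi-differentiable of order $K$ in the direction $z$*, with derivative $D(z)$, if for every $\varepsilon>0$ there is a neighbourhood $U$ of $z$ such that the sets

$$E_\nu=\pi\{z'\in U\mid \rho(D_\tau(z'),D(z))>\varepsilon\}\tag{2.3}$$

are $K$-thin at $\pi z$.

Under (2.1) the sets (2.3) are eventually empty for a suitable $U$, so semi-differentiability implies this condition. We also allow $d=0$. In that case $\tau_\nu\downarrow0$ is arbitrary, Definition 2.1 imposes nothing, and "thin" means "eventually empty". The case $d=0$ of the next theorem gives King's theorem.

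**Theorem 2.3.** *Let $Z$ be a separable Fréchet space, $X$ a finite-dimensional normed space, and $F,D:Z\rightrightarrows X$ closed-valued and measurable. Suppose that $\boldsymbol\zeta_\nu=\tau_\nu^{-1}[\mathbf z_\nu-\bar z]$ converges in distribution to $\mathfrak z$, and that the $\pi\boldsymbol\zeta_\nu$ are normalized means of precision $K$. Suppose also that $F$ is lattice semi-differentiable of order $K$, with derivative $D(z)$, in almost every direction $z$ for the law of $\mathfrak z$. Then*

$$\big(\boldsymbol\zeta_\nu,\ \tau_\nu^{-1}[F(\mathbf z_\nu)-\bar x]\big)\xrightarrow[\mathcal D]{}(\mathfrak z,D(\mathfrak z))\quad\text{in }Z\times\mathcal F .$$

**Proof.** The pairs $(\boldsymbol\zeta_\nu,D_\tau(\boldsymbol\zeta_\nu))$ are tight, because $Z$ is Polish and $\mathcal F$ is compact. Let $\Pi$ be a subsequential limit of their laws. Its first marginal is the law of $\mathfrak z$, so it suffices to show that $\Pi$ is carried by the graph of $D:Z\to\mathcal F$.

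Take $U$ in a countable base of $Z$, $G$ in a countable dense subset of $\mathcal F$, and a rational $\varepsilon>0$. Put

$$O=U\times\{H\mid\rho(H,G)>2\varepsilon\},\qquad E'_\nu=\pi\{z'\in U\mid\rho(D_\tau(z'),G)>2\varepsilon\}.$$

Let $\Omega_\nu$ be the event that $(\boldsymbol\zeta_\nu,D_\tau(\boldsymbol\zeta_\nu))\in O$. On this event $\pi\boldsymbol\zeta_\nu\in E_\nu'$. Along a further subsequence, the measures $\Pr(\Omega_\nu\cap\{\pi\boldsymbol\zeta_\nu\in\cdot\})$ converge weakly to a measure $\mu_0$. Since $O$ is open,

$$\int_O g(\pi z)\,\Pi(dz,dH)\le\int g\,d\mu_0$$

for every bounded continuous $g\ge0$.

By Proposition 3.2 below, whose proof is independent of this theorem, the points at which $\{E'_\nu\}$ is $K$-thin form a $\mu_0$-null set. For $d=0$ this is immediate. Hence

$$N(U,G,\varepsilon)=\{(z,H)\in O\mid \{E'_\nu\}\text{ is $K$-thin at }\pi z\}$$

is $\Pi$-null.

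Now let $z$ be a direction of lattice semi-differentiability and let $H\ne D(z)$. Choose a rational $\varepsilon>0$ with $\rho(H,D(z))>3\varepsilon$. Then choose $G$ with $\rho(G,D(z))<\varepsilon$ and a basic neighbourhood $U$ of $z$ as in Definition 2.2. We have $(z,H)\in O$, and $E'_\nu$ is contained in the set (2.3). Thus $(z,H)$ belongs to one of the countably many null sets $N(U,G,\varepsilon)$. □

The map $H\mapsto\operatorname{dist}(0,H)$ is continuous from $\mathcal F$ to $[0,\infty]$, and $x\mapsto\{x\}$ embeds $X$ homeomorphically in $\mathcal F$. This gives the following consequences.

**Corollary 2.4.** *With the hypotheses of Theorem 2.3,*

$$\tau_\nu^{-1}\operatorname{dist}(\bar x,F(\mathbf z_\nu))\xrightarrow[\mathcal D]{}\operatorname{dist}(0,D(\mathfrak z)).$$

*If $F$ and $D$ are functions, then (1.2) holds for random variables in $X$.* □

**Example 2.5.** Return to Example 1.1, with $\bar z=\bar x=0$ and $\pi$ the identity. If $1/(ty)$ is an integer, then $D_t(y)=[y-|y|,y+|y|]$. If $\operatorname{dist}(1/(ty),\mathbb Z)\ge t|y|$, then $D_t(y)=\{y\}$. Points of both kinds approach every $z\ne0$ as $t\downarrow0$, so (2.1) fails there.

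We check Definition 2.2 at $z\neq0$ with $K=1$ and $D(z)=\{z\}$. Take a compact interval $U$ about $z$, not containing $0$, on which $\rho(\{y\},\{z\})\le\varepsilon$. Any $\lambda$ within $\tau^2$ of $E_\nu$ satisfies $1/(\tau\lambda)\in\mathbb Z+O(\tau)$.

Fix a lattice spacing $a\tau$ with $a>0$, and a positive integer $J$. If both $\lambda$ and $\lambda+ja\tau$ are within $\tau^2$ of $E_\nu$, with $1\le j\le J$, subtraction gives $ja/\lambda^2\in\mathbb Z+O(\tau)$. This places $\lambda$ within $O(\tau)$ of a fixed finite set, so it happens for only $O(1)$ lattice points, uniformly in $b$. The other points counted in (2.2) are more than $J$ steps apart. Hence $\theta(z,r,a)\le2/(aJ)$ for every $J$, and so $\theta=0$.

Thus $\sqrt\nu F(\mathbf z_\nu)$ converges in distribution to $\{\mathfrak z\}$. The graphs of the $D_t$ converge to the cone $|x-z|\le|z|$, so the proto-derivative of [3] exists here but gives the wrong limit law.

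## 3. Sample Means and Thin Sets

Let $d\ge1$. We first show that, after a polynomially small smoothing, a sum of $\nu$ observations is nearly invariant along progressions whose length is a small multiple of $\sqrt\nu$. Let $\boldsymbol\delta$ have the law of $\mathbf s_1-\mathbf s_2$. The probability space is enlarged when necessary.

**Lemma 3.1.** *Let the $\mathbf s_k$ be i.i.d., centred and square integrable. There are a constant $C$ and random vectors $\mathbf t_\nu$ with $|\mathbf t_\nu-(\mathbf s_1+\dots+\mathbf s_\nu)|\le\nu^{-K}$ such that, for every $r>0$,*

$$\limsup_{\nu\to\infty}\ \mathbb E\max_{l\in\mathbb Z,\ |l|\le r\sqrt\nu}\Delta_\nu(l\boldsymbol\delta)\le Cr .$$

*Here $\Delta_\nu(v)$, for fixed $v\in\mathbb R^d$, is the total variation distance between the laws of $\mathbf t_\nu$ and $\mathbf t_\nu+v$.*

**Proof.** Let $\mathbf u_1,\mathbf u_2,\dots$ be uniform on $B(0,\nu^{-K-1})$, independent of each other and of the sample. Let $p_m$ be the density of $\mathbf u_1+\mathbf s_1+\dots+\mathbf s_m$, and put $\mathcal H_m=-\int p_m\log p_m$.

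For $m\le\nu$, the density $p_m$ is bounded by $C\nu^{d(K+1)}$ and has second moment at most $C\nu$. The first fact bounds $\mathcal H_m$ from below. The second bounds it from above, since Gaussian laws maximize entropy for a given second moment. Hence $|\mathcal H_m|\le C\log\nu$ for large $\nu$.

We have $p_{m+1}=\mathbb E\,p_m(\cdot-\mathbf s_1)$, and relative entropy dominates squared Hellinger distance. Therefore

$$\mathcal H_{m+1}-\mathcal H_m=\mathbb E\int p_m(x-\mathbf s_1)\log\frac{p_m(x-\mathbf s_1)}{p_{m+1}(x)}\,dx\ \ge\ \mathbb E\big\|\sqrt{p_m(\cdot-\mathbf s_1)}-\sqrt{p_{m+1}}\big\|_2^2 .\tag{3.1}$$

The sum of $1/m$ over $\nu^{1/4}\le m\le\nu^{1/2}$ is at least $\frac15\log\nu$ for large $\nu$. So some $m=m(\nu)$ in this range has $\mathcal H_{m+1}-\mathcal H_m\le C/m$. Fix this $m$ and put

$$a(v)=1+\sqrt m\,\big\|\sqrt{p_m(\cdot-v)}-\sqrt{p_m}\big\|_2 .$$

By (3.1) and the triangle inequality, $\mathbb E\,a(\boldsymbol\delta)^2\le C$, uniformly in $\nu$.

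Let $N=\lfloor\nu/m\rfloor$ and

$$\mathbf t_\nu=\mathbf s_1+\dots+\mathbf s_\nu+\mathbf u_1+\dots+\mathbf u_N .$$

This is a sum of $N$ independent blocks with density $p_m$ and an independent remainder.

Suppose that $p_m$ and its translate by $w$ are at total variation distance at most $1/2$. Then there is a function $0\le q\le\min\{p_m,p_m(\cdot+w)\}$ with integral $1/2$, and $p_m\ge\frac12[q+q(\cdot-w)]$. Thus each block can be generated so that, with probability $1/2$, it is a variable of density $2q$ plus $w$ times an independent fair $\{0,1\}$ coin.

Condition on which blocks are of this kind, and let $L$ be their number. Then $\mathbf t_\nu$ has an independent summand $w\operatorname{Bin}(L,\frac12)$. The distance between this binomial law and its unit shift equals its largest atom, which is at most $(L+1)^{-1/2}$. Since $L$ is $\operatorname{Bin}(N,\frac12)$, we have $\mathbb E(L+1)^{-1}\le2/(N+1)$. Consequently

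$$\Delta_\nu(w)\le\sqrt{2m/\nu}.\tag{3.2}$$

Now let $a(v)\le\sqrt m/2$ and put $k_0=\lfloor\sqrt m/(2a(v))\rfloor\ge\sqrt m/(4a(v))$. The total variation distance between two densities is at most the $L^2$ distance between their square roots. By the triangle inequality, (3.2) therefore applies to $w=kv$ for all integers $|k|\le k_0$. As $\Delta_\nu$ is subadditive, for $|l|\le r\sqrt\nu$ we obtain

$$\Delta_\nu(lv)\le\Big(\frac{|l|}{k_0}+1\Big)\sqrt{\frac{2m}\nu}\le6\,a(v)\,r+2\nu^{-1/4}.$$

Finally, $\Pr\{a(\boldsymbol\delta)>\sqrt m/2\}\le C/m\to0$. Taking expectations proves the lemma. □

**Proposition 3.2.** *Let $\mathbf y_\nu$ be normalized means of precision $K$, and let $\Omega_\nu$ be events on which $\mathbf y_\nu\in E_\nu$. Suppose that the measures $\Pr(\Omega_\nu\cap\{\mathbf y_\nu\in\cdot\})$ converge weakly to $\mu_0$ along a subsequence. Then the points at which $\{E_\nu\}$ is $K$-thin are contained in a Borel set of $\mu_0$-measure zero.*

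**Proof.** It is enough to cover these points by a Borel set of measure at most $\beta$, for each $\beta>0$. Put $\tilde{\mathbf y}_\nu=h_\nu+\tau\mathbf t_\nu$. Choose $c>1$ such that $\Pr\{|\tilde{\mathbf y}_\nu-\mathbf y_\nu|\ge c\nu^{-K}\}\le\beta$ for large $\nu$. Let $V_\nu$ be the open $c\nu^{-K}$-neighbourhood of $E_\nu$, and define

$$n_\nu(y,r,A)=\sup_b\#\big[(b+\tau A\mathbb Z^d)\cap B(y,r)\cap V_\nu\big],\qquad\theta_c=\limsup_\nu(\tau/r)^dn_\nu .$$

Each $n_\nu$ is lower semicontinuous in $(y,A)$, so $\theta_c$ is Borel in $(y,A)$.

Consider a matrix whose $d$ columns are independent copies of $\boldsymbol\delta$. Since the covariance is nonsingular, there is an $R$ such that, with probability $p>0$, this matrix is invertible and its columns have length at most $R$. Let $\mathbf A$ have the law of the matrix conditioned on this event, and put

$$\psi_j(y)=\mathbb E\min\{1,\theta_c(y,1/j,\mathbf A)\}.$$

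By dominated convergence, the Borel set $\{y\mid\psi_j(y)\to0\}$ contains every point of thinness. By Egorov's theorem and inner regularity, it suffices to prove $\mu_0(Q)\le\beta$ for each compact $Q$ on which $\psi_j\to0$ uniformly.

Fix $j$, and put $R'=2+2dR$ and $r=1/(jR')$. Cover $Q$ by finitely many balls $B(y_i,r)$ with $y_i\in Q$, and let $O=\bigcup_iB(y_i,2r)$. The portmanteau theorem gives

$$\mu_0(Q)\le\beta+\limsup_\nu\Pr\{\tilde{\mathbf y}_\nu\in O\cap V_\nu\}.$$

Let $\mathbf l$ be uniform on $\{0,\dots,\lfloor r\sqrt\nu\rfloor\}^d$, a set of at least $(r/\tau)^d$ points, and take $\mathbf l$, $\mathbf A$, $\tilde{\mathbf y}_\nu$ independent. Apply Lemma 3.1 to each column of $\mathbf A$. It shows that replacing $\tilde{\mathbf y}_\nu$ by $\tilde{\mathbf y}_\nu+\tau\mathbf A\mathbf l$ changes the last probability by at most $dCr/p+o(1)$.

Condition on $\tilde{\mathbf y}_\nu=y$, and note that $|\tau\mathbf A\mathbf l|\le dRr$. If $y$ lies in none of the balls $B(y_i,(2+dR)r)$, then $y+\tau\mathbf A\mathbf l\notin O$. Otherwise $y+\tau\mathbf A\mathbf l\in B(y_i,1/j)$ for an index $i$ depending only on $y$. Given $\mathbf A$, distinct values of $\mathbf l$ yield distinct points of $y+\tau\mathbf A\mathbb Z^d$. Hence

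$$\Pr\{\tilde{\mathbf y}_\nu+\tau\mathbf A\mathbf l\in O\cap V_\nu\}\le\max_i\mathbb E\min\{1,(\tau/r)^dn_\nu(y_i,1/j,\mathbf A)\}.$$

The reverse Fatou lemma now gives

$$\mu_0(Q)\le\beta+\frac{dC}{pjR'}+(R')^d\sup_Q\psi_j .$$

Let $j\to\infty$. □

**Example 3.3.** The polynomial tolerance in (2.2) is needed. Let $r_\nu>0$ satisfy $\nu^Kr_\nu\to0$ for every $K$. We show that Theorem 2.3 becomes false if $r_\nu$ replaces $\nu^{-K}$ in (2.2), even for exact means of bounded real observations.

By the Borel–Cantelli lemma, almost every $a\in\mathbb R^m$ satisfies $|k\cdot a|\ge c(a)|k|_\infty^{-m}$ for all nonzero $k\in\mathbb Z^m$, with $c(a)>0$. For $j=1,2,\dots$ and $m=2^j$, choose inductively such a vector $a^j$ and an integer $n=n_j\ge\max\{3,m,jn_{j-1}\}$, where $n_0=1$. Take $n$ so large that, with $q=q_j=n^{-3m-3}$,

$$|k\cdot a^j|>8nq\ \text{ for }0<|k|_\infty\le n^3,\qquad r_\nu\le q/n\ \text{ for }\nu\ge\sqrt n .\tag{3.3}$$

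At the next stage, choose coordinates $2i-1$ and $2i$ of $a^{j+1}$ within $q_j/(2n_j)$ of $a^j_i$.

Following a uniformly random branch of this binary tree gives a bounded, nonconstant limit $\mathbf s$. For each $j$ it lies within $q_j/n_j$ of a uniformly chosen coordinate of $a^j$. Let $Y_j$ be the closed $q$-neighbourhood of

$$\{N\cdot a^j\mid N\in\mathbb Z^m,\ |N_i-n/m|\le m^{-1/8}\sqrt n\text{ for all }i\}.$$

The multinomial counts in a sample of size $n$ have fourth central moments at most $4(n/m)^2$. So the sum of $n$ independent copies of $\mathbf s$ lies in $Y_j$ with probability at least $1-4m^{-1/2}$.

On the other hand, a progression $x_0+k\delta$, $0\le k\le n$, with $|\delta|>4q$ has at most $2m^{-1/8}\sqrt n+1$ terms within $q$ of $Y_j$. To see this, assign to each such term a vector $N(k)$ in the above box with $|x_0+k\delta-N(k)\cdot a^j|\le2q$. For any three such terms, the integer vector

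$$v=(k_3-k_1)[N(k_2)-N(k_1)]-(k_2-k_1)[N(k_3)-N(k_1)]$$

satisfies $|v|_\infty\le n^3$ and $|v\cdot a^j|\le8nq$. By (3.3), $v=0$. Thus $N(k)$ is affine in $k$, and it is injective because $|\delta|>4q$. One of its coordinates is therefore injective, which gives the bound.

Let $\bar z=\mathbb E\mathbf s$. Define $f(z)=z-\bar z$ if, for some $j$, both $n_jz\in Y_j$ and $1\le\sqrt{n_j}(z-\bar z)\le2$. Put $f(z)=0$ otherwise. For the sample means $\mathbf z_\nu$, the probability that $\sqrt\nu f(\mathbf z_\nu)\ge1$ has positive lower limit along $\nu=n_j$.

Yet the modified definition holds with derivative $0$ at every $z\ne0$. Let $U$ be a compact interval about $z$ not containing $0$. For large $\nu$, at most one $j$ contributes to (2.3), and $n_j/\nu$ then lies between two positive constants. The map $y\mapsto n_j(\bar z+\tau y)$ sends the lattice points in $B(z,1)$ to a progression with $O(\sqrt\nu)$ terms and step bounded away from zero. By (3.3), it sends points within $r_\nu$ of $E_\nu$ to points within $q_j$ of $Y_j$. Their number is therefore $o(\sqrt\nu)$, uniformly in $b$.

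## 4. Necessity of Lattice Semi-Differentiability

From now on $Z=\mathbb R^d$ with $d\ge1$, and $\pi$ is the identity. We may then take $U=Z$ in Definition 2.2. We speak of *coin-tossing means* when the $\mathbf s_k$ are uniform on $A\{-\frac12,\frac12\}^d$ for some invertible $A$. The shifts $h_\nu$ remain arbitrary convergent sequences.

**Theorem 4.1.** *Let $F,D:\mathbb R^d\rightrightarrows X$ be closed-valued and measurable, and let $K>0$. The following are equivalent.*

(a) *$F$ is lattice semi-differentiable of order $K$, with derivative $D(z)$, in Lebesgue-almost every direction $z$.*

(b) *For all normalized means $\mathbf y_\nu$ of precision $K$, with Gaussian limit $\mathfrak z$,*

$$\sqrt\nu\,[F(\bar z+\mathbf y_\nu/\sqrt\nu)-\bar x]\xrightarrow[\mathcal D]{}D(\mathfrak z).\tag{4.1}$$

(c) *Formula (4.1) holds for all coin-tossing means with $|\mathbf e_\nu|\le\nu^{-K}$.*

**Proof.** Theorem 2.3 gives (a)⇒(b), and (b)⇒(c) is trivial. Assume (c).

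Apply Lebesgue's differentiation theorem to $\rho(D(\cdot),G)$ for $G$ in a countable dense subset of $\mathcal F$. It shows that almost every $z$ satisfies

$$\operatorname{vol}\{y\mid|y-z|\le r,\ \rho(D(y),D(z))\ge\varepsilon\}=o(r^d)\quad\text{for every }\varepsilon>0.\tag{4.2}$$

Fix such a $z$, together with $\varepsilon$, $r$ and $A$, and let $E_\nu$ be given by (2.3). Choose $b_\nu$ maximizing the count in (2.2) at $z$, and put $\Lambda_\nu=b_\nu+\tau A\mathbb Z^d$. For each counted $\lambda$, choose $\lambda'\in E_\nu$ with $|\lambda'-\lambda|<\nu^{-K}$. For all other $\lambda\in\Lambda_\nu$, put $\lambda'=\lambda$.

Let $M_\nu$ be the measure on $\mathbb R^d\times\mathcal F$ that gives mass $|\det A|\tau^d$ to each point $(\lambda,D_\tau(\lambda'))$. Pass to a subsequence that realizes the upper limit in (2.2) and along which $M_\nu$ converges vaguely to some $M$. Since $\mathcal F$ is compact, the first marginal of $M$ is Lebesgue measure.

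We identify $M$ by tossing coins with the matrix $A$. Given $h\in\mathbb R^d$, choose $h_\nu=h+O(\tau)$ so that $\boldsymbol\lambda_\nu=h_\nu+\tau\sum_{k\le\nu}\mathbf s_k$ takes its values in $\Lambda_\nu$. Let $\varphi$ be the centred Gaussian density with covariance $AA^{\mathsf T}/4$. The de Moivre–Laplace local limit theorem gives

$$\Pr\{\boldsymbol\lambda_\nu=\lambda\}=|\det A|\,\tau^d\,[\varphi(\lambda-h)+o(1)],\tag{4.3}$$

uniformly in $\lambda\in\Lambda_\nu$.

Hypothesis (c) applies to $\mathbf y_\nu=\boldsymbol\lambda_\nu'$. Together with (4.3) and the tightness of $\{\boldsymbol\lambda_\nu\}$, it yields

$$\int\varphi(y-h)g(H)\,M(dy,dH)=\int\varphi(y-h)g(D(y))\,dy$$

for every continuous $g$ on $\mathcal F$ and every $h$.

Let $\tilde g$ be the bounded Lebesgue density of the first marginal of $g(H)M(dy,dH)$. The last identity says that the two-sided Laplace transform of $\varphi\cdot(\tilde g-g\circ D)$ vanishes identically. Hence $\tilde g=g\circ D$ almost everywhere. As $g$ was arbitrary, $M$ is the image of Lebesgue measure under $y\mapsto(y,D(y))$.

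Every counted point contributes its mass to the compact set

$$\mathcal C=\{(y,H)\mid|y-z|\le r,\ \rho(H,D(z))\ge\varepsilon\}.$$

Therefore $|\det A|\,r^d\,\theta(z,r,A)\le M(\mathcal C)$. The right side is the volume in (4.2), so $\theta(z,r,A)\to0$ as $r\downarrow0$. □

## 5. Gâteaux Differentiable Hölder Mappings

Let $0<\alpha<1$. We call $F$ *$\alpha$-Hölder near $(\bar z,\bar x)$* if there are neighbourhoods $W$ of $\bar z$ and $V$ of $\bar x$, and a constant $\kappa$, such that

$$F(z)\cap V\subset F(z')+\kappa|z-z'|^\alpha\,\mathbb B\qquad\text{for all }z,z'\in W,$$

where $\mathbb B$ is the closed unit ball of $X$. This property implies the same property for every smaller exponent.

**Lemma 5.1.** *Let $F$ be $\alpha$-Hölder near $(\bar z,\bar x)$. For all $\varepsilon,R>0$ there is $\eta>0$ such that, for large $\nu$,*

$$\rho(D_\tau(y),D_\tau(y'))\le\varepsilon\quad\text{whenever }|y|,|y'|\le R\text{ and }|y-y'|\le\eta\,\tau^{(1-\alpha)/\alpha}.$$

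**Proof.** For such $y,y'$ and large $\nu$,

$$D_\tau(y)\cap\tau^{-1}(V-\bar x)\subset D_\tau(y')+\kappa\eta^\alpha\mathbb B,$$

and the same holds with $y$ and $y'$ exchanged. If the lemma failed, compactness of $\mathcal F$ would give such pairs of sets, with $\eta\to0$ and $\nu\to\infty$, converging to two different limits. The inclusions force each limit to contain the other, a contradiction. □

**Corollary 5.2.** *Let $F$ and $D$ be as in Theorem 4.1, with $F$ Hölder near $(\bar z,\bar x)$ for some exponent $\alpha$. If (4.1) holds for all exact coin-tossing means, then it holds for all exact normalized means.*

**Proof.** Take $K>(1-\alpha)/(2\alpha)$. By Lemma 5.1, errors of size $\nu^{-K}$ move $D_\tau(\mathbf y_\nu)$ by a distance tending to zero in probability. So condition (c) of Theorem 4.1 holds. □

To use derivatives along rays, we need to know that a large set of rays passes very close to most lattice points. Let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^d$.

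We use Khinchine's flatness theorem (see [13]). It gives a constant $c_d$ such that every convex body $T\subset\mathbb R^d$ disjoint from $\mathbb Z^d$ satisfies $\max_{x,x'\in T}\omega\cdot(x-x')\le c_d$ for some nonzero $\omega\in\mathbb Z^d$.

**Lemma 5.3.** *Let $d\ge2$, let $A$ be invertible, and let $R>1$ and $\eta,\beta\in(0,1)$. There is $\gamma>0$ such that, for all small $\tau$, all $b$, and all compact $\Theta\subset S$ with $\sigma(S\setminus\Theta)<\gamma$,*

$$\#\big\{\lambda\in b+\tau A\mathbb Z^d\ \big|\ R^{-1}\le|\lambda|\le R,\ \operatorname{dist}(\lambda,\mathbb R_+\Theta)\ge\eta\tau^{d/(d-1)}\big\}\le\beta\tau^{-d}.$$

**Proof.** Constants $C$ depend only on $d$, $A$ and $R$. Put $w=\tau^{d/(d-1)}$. For each counted $\lambda$, let

$$T_\lambda=\{x\mid|x|\le R,\ \operatorname{dist}(x,\mathbb R\lambda)\le2w\},\qquad T'_\lambda=(\tau A)^{-1}T_\lambda .$$

These are symmetric convex bodies, and $\operatorname{vol}T'_\lambda\le Cw^{d-1}\tau^{-d}=C$. Fix $s\in(0,1)$. Call $\lambda$ *flat* if some nonzero $\omega\in\mathbb Z^d$ satisfies $|\omega\cdot x|\le s$ on $T'_\lambda$. Such an $\omega$ may be taken primitive.

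We first count the flat points. Since $T_\lambda\supset B(0,2w)$, we have $|\omega|\le Cs\tau^{-1/(d-1)}\le C/\tau$. The point $x=(\tau A)^{-1}\lambda$ lies in a fixed translate of $\mathbb Z^d$, with $|x|\le C/\tau$ and $|\omega\cdot x|\le1$. For a given $\omega$, it therefore lies in one of at most three cosets of $\mathbb Z^d\cap\omega^\perp$.

This last lattice has covolume $|\omega|$. It has a fundamental domain of diameter at most $d|\omega|$, because its vectors $\omega_ie_j-\omega_je_i$ span $\omega^\perp$. Each coset thus contributes at most $C\tau^{1-d}/|\omega|$ points. Summing over $\omega$ shows that there are at most $Cs^{d-1}\tau^{-d}$ flat points.

If $\lambda$ is not flat, the flatness theorem shows that every translate of $(c_d/s)T'_\lambda$ meets $\mathbb Z^d$. This body therefore contains a measurable fundamental domain of $\mathbb Z^d$. Placing a copy of that domain at each point of a translate of $\mathbb Z^d$ in $T_\lambda'$ gives disjoint subsets of $(1+c_d/s)T'_\lambda$, each of volume one. Hence

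$$\#\big[(b+\tau A\mathbb Z^d)\cap T_\lambda\big]\le Cs^{-d}.\tag{5.1}$$

Attach to each counted $\lambda$ the cap $\{u\in S\mid|u-\lambda/|\lambda||<\eta w/R\}$. It is disjoint from $\Theta$ and has measure at least $\eta^{d-1}\tau^d/C$. If the caps of $\lambda$ and $\tilde\lambda$ meet, then $\tilde\lambda\in T_\lambda$. By (5.1), no point of $S$ lies in more than $Cs^{-d}$ caps of non-flat points.

The total count is therefore at most

$$C\big(s^{d-1}+s^{-d}\eta^{1-d}\gamma\big)\tau^{-d}.$$

Choose first $s$ and then $\gamma$ small. □

**Theorem 5.4.** *Let $d\ge2$, and let $F,D:\mathbb R^d\rightrightarrows X$ be closed-valued and measurable. Suppose that $F$ is Hölder near $(\bar z,\bar x)$ with exponent*

$$\alpha_d=\frac{d-1}{2d-1},$$

*and that $\lim_{t\downarrow0}D_t(z)=D(z)$ for almost every $z$. Then (4.1) holds for all exact normalized means. In particular, (1.2) holds with $\tau_\nu=\nu^{-1/2}$ for the i.i.d. sample means of every law with mean $\bar z$ and finite nonsingular covariance.*

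**Proof.** By Corollary 5.2 we need only consider exact coin-tossing means $\boldsymbol\lambda_\nu$. Let $\Pi$ be a subsequential limit of the laws of $(\boldsymbol\lambda_\nu,D_\tau(\boldsymbol\lambda_\nu))$.

Since $D_t(su)=sD_{st}(u)$ for $s>0$, the limit exists on $\sigma$-almost every whole ray. After changing $D$ on a null set, we may assume that it equals this limit on a set of rays of full measure.

Fix $\varepsilon>0$, $R>1$ and $\beta\in(0,1)$. Take $\eta<1$ from Lemma 5.1, applied with radius $2R$, and then $\gamma$ from Lemma 5.3. The two lemmas work at the same scale, because $(1-\alpha_d)/\alpha_d=d/(d-1)$.

The functions $u\mapsto\sup_{0<t<1/j}\rho(D_t(u),D(u))$ are measurable for the completion of $\sigma$, since their strict superlevel sets are projections of Borel sets. The theorems of Egorov and Lusin give a compact $\Theta\subset S$, with $\sigma(S\setminus\Theta)<\gamma$, on which $D$ is continuous and $D_t\to D$ uniformly. Multiplication by positive scalars is jointly continuous on $\mathcal F$. So both properties extend to the compact set

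$$\Gamma=\{su\mid u\in\Theta,\ (2R)^{-1}\le s\le2R\}.$$

By (4.3), each value of $\boldsymbol\lambda_\nu$ has probability at most $C\tau^d$, where $C$ depends only on $A$. Hence Lemma 5.3 shows that, with probability at least

$$\Pr\{R^{-1}\le|\mathfrak z|\le R\}-C\beta-o(1),$$

there is a point $y\in\Gamma$ with $|y-\boldsymbol\lambda_\nu|<\eta\tau^{d/(d-1)}$, and $|\boldsymbol\lambda_\nu|\le R$. For large $\nu$, Lemma 5.1 and uniform convergence on $\Gamma$ then give $\rho(D_\tau(\boldsymbol\lambda_\nu),D(y))\le2\varepsilon$.

The set $\{(y,H)\mid y\in\Gamma,\ \rho(H,D(y))\le2\varepsilon\}$ is compact. It therefore has $\Pi$-measure at least $\Pr\{R^{-1}\le|\mathfrak z|\le R\}-C\beta$. Letting $\beta\to0$, $R\to\infty$ and $\varepsilon\to0$ shows that $\Pi$ is carried by the graph of $D$. □

**Example 5.5.** A single construction shows that $\alpha_d$ is sharp and that the restriction to sample means is essential. Let $d\ge2$ and $0<\alpha<1$, and put $w_\nu=\tau^{(1-\alpha)/\alpha}$. Let $\mathbf y_\nu$ converge in distribution to a standard Gaussian vector $\mathfrak z$. Suppose that whenever $1<|\mathbf y_\nu|<2$, the direction of $\mathbf y_\nu$ belongs to a deterministic finite set $\Theta_\nu\subset S$ with

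$$w_\nu^{d-1}\,\#\Theta_\nu\to0.\tag{5.2}$$

We construct an $\alpha$-Hölder function $f$ that vanishes near the origin on every ray, but for which $\tau^{-1}f(\tau\mathbf y_\nu)$ does not converge in distribution to $0$.

Let $\Sigma_\nu$ be the closed $2w_\nu$-neighbourhood of $\Theta_\nu$ in $S$. By (5.2), $\sigma(\Sigma_\nu)\to0$. We choose $1<\nu_1<\nu_2<\cdots$ with $\sigma(\Sigma_{\nu_j})\le2^{-j-2}$, as follows. At stage $j$, the compact set $W_j=\bigcup_{i<j}\Sigma_{\nu_i}$ has a closed neighbourhood $W'_j$ of measure at most $1/2$. Take $\nu=\nu_j$ so large that, in addition, $2w_\nu<\operatorname{dist}(W_j,S\setminus W'_j)$ and

$$\Pr\{1<|\mathbf y_\nu|<2,\ \mathbf y_\nu/|\mathbf y_\nu|\notin W_j'\}\ge c:=\tfrac14\Pr\{1<|\mathfrak z|<2\}.$$

For this $\nu$, let $O_j$ be the open $\tau^{1/\alpha}$-neighbourhood of $\{\tau su\mid1\le s\le2,\ u\in\Theta_\nu\setminus W'_j\}$. It is bounded away from the origin, and its directions lie in $\Sigma_{\nu_j}\setminus W_j$. Each ray therefore meets at most one $O_j$. Put

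$$f(z)=\operatorname{dist}\Big(z,\ \mathbb R^d\setminus\bigcup_jO_j\Big)^{\alpha}.$$

This function is $\alpha$-Hölder, with $f(0)=0$ and Gâteaux derivative zero at the origin. However, $\Pr\{\tau^{-1}f(\tau\mathbf y_\nu)\ge1\}\ge c$ for every $\nu=\nu_j$.

Three choices satisfy (5.2).

(i) Let $\alpha<\alpha_d$, and let $\mathbf y_\nu$ be the normalized sums of independent uniform vectors in $\{-1,1\}^d$. Then $\#\Theta_\nu=O(\tau^{-d})$. So Theorem 5.4 fails for every exponent below $\alpha_d$.

(ii) Let $\alpha_d\le\alpha<1$. Obtain $\mathbf y_\nu$ from $\mathfrak z$ by moving its direction to the nearest point of a $\sqrt{w_\nu}$-net with $O(w_\nu^{-(d-1)/2})$ points. Theorem 5.4 applies to the resulting $f$, although (1.2) fails for a sequence satisfying (1.1). By King's theorem, $f$ is not almost surely semi-differentiable.

(iii) Let $\alpha_d\le\alpha<1/2$, and use a $\tau$-net with $O(\tau^{1-d})$ points. Now (1.2) fails even though $|\mathbf y_\nu-\mathfrak z|\le\tau|\mathfrak z|$. A normalized lattice sum cannot be coupled with its Gaussian limit to within $o(\tau)$ in probability. So in this range of exponents, Theorem 5.4 does not follow from a bound on the distance to a Gaussian vector alone.

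## References

[1] A.J. King, "Central limit theory for multivalued mappings", IIASA Working Paper WP-87-112, 1987. See also "Generalized delta theorems for multivalued mappings and measurable selections", *Math. Oper. Res.* **14** (1989), 720–736.

[2] G. Salinetti and R.J-B. Wets, "On the convergence in distribution of measurable multifunctions (random sets), normal integrands, stochastic processes and stochastic infima", *Math. Oper. Res.* **11** (1986), 385–419.

[3] R.T. Rockafellar, "Proto-differentiability of set-valued mappings and its applications in optimization", *Ann. Inst. H. Poincaré Anal. Non Linéaire* **6** (1989), 449–482.

[4] A. Shapiro, "Asymptotic analysis of stochastic programs", *Ann. Oper. Res.* **30** (1991), 169–186.

[5] L. Dümbgen, "On nondifferentiable functions and the bootstrap", *Probab. Theory Related Fields* **95** (1993), 125–140.

[6] Z. Fang and A. Santos, "Inference on directionally differentiable functions", *Rev. Econ. Stud.* **86** (2019), 377–412.

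[7] D. Dentcheva, "Differentiable selections and Castaing representations of multifunctions", *J. Math. Anal. Appl.* **223** (1998), 371–396.

[8] F. Topsøe, "Preservation of weak convergence under mappings", *Ann. Math. Statist.* **38** (1967), 1661–1665.

[9] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions", *Ann. Probab.* **43** (2015), 2332–2373.

[10] J. Mineka, "A criterion for tail events for sums of independent random variables", *Z. Wahrsch. Verw. Gebiete* **25** (1973), 163–170.

[11] T. Tao and V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices", *Ann. of Math.* **169** (2009), 595–632.

[12] A. Grebennikov and M. Kwan, "Geometric Littlewood–Offord problems via lattice point counting", arXiv:2505.24699, 2025.

[13] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies", *Ann. of Math.* **128** (1988), 577–602.

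[14] J. Marklof and A. Strömbergsson, "The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems", *Ann. of Math.* **172** (2010), 1949–2033.

[15] P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968.
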